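# Symmetry Forces Model Collapse: A General Theory of Repeated Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Generators that are retrained on their own output can suffer model collapse. This has been proved for particular model classes, which leaves open whether a better generator could avoid it. We show that a mild symmetry rules this out. Take any learning algorithm that standardizes its input columns, and retrain it repeatedly on $n$ independent samples of its own output. In dimension at least three, its total variation distance from any fixed density tends to one almost surely. No assumption on model class, bias or smoothness is needed. For generators that commute with all affine maps, we find the sharp rate. The logarithm of every ratio of consecutive covariance eigenvalues grows by at least $(1+\sqrt{nJ})^{-2}$ per generation, where $J$ is a Fisher information of the output. Gaussian refitting attains this rate as $n\to\infty$. Finally, every nontrivial variance-preserving mixup collapses within $O(\sqrt n)$ generations, sooner than plain resampling. For the weights used in practice, we determine the exact time scale and the limiting process.

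## 1 INTRODUCTION

Mixup (Zhang et al., 2018) forms a synthetic instance $WX_i+(1-W)X_j$ from two observed ones. Lee, Im and Kim (2025) showed that it preserves the covariance exactly when $\mathbb E[W^2]=\mathbb E[W]$, and designed the EpBeta weights to meet this condition. A main motivation was *model collapse*, the degeneration of data that is synthesized again and again (Shumailov et al., 2024). In their experiment, EpBeta kept its accuracy through 25 rounds of resynthesis, while uniform weights did not.

This raises a general question: can a sufficiently well designed generator survive repeated synthesis? A generator could correct its bias, inflate its variance, or try to undo the sampling errors of earlier generations. An analysis of one estimator at a time cannot exclude such designs.

We give a negative answer for all generators that do not depend on the units of measurement. Our contributions are as follows:

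- We prove that every such generator becomes asymptotically singular to the true distribution, almost surely and without regularity conditions (Theorem 1).
- We prove that every affine-equivariant generator with bounded Fisher information flattens the data onto a line. The rate is explicit and has the optimal leading constant (Theorem 2).
- We prove that variance-preserving mixup collapses within $O(\sqrt n)$ generations (Theorem 5).
- For a class containing the EpBeta weights in the experiments of Lee et al., we show that the exact time scale is $n^{a-1}$ with $1<a<3/2$. The covariance converges to a matrix process with stable jumps, and the limiting instances have infinite third moment (Theorem 6).

## 2 RELATED WORK

### 2.1 Analysis on Model Collapse

Collapse of Gaussian and discrete models is established by Shumailov et al. (2024) and Alemohammad et al. (2024). Suresh et al. (2024) give rates for discrete distributions, univariate Gaussians and a two-component mixture. Borkar (2025) gives a general Markov chain analysis of recursive training. Xu et al. (2025) view parametric estimates as a random walk and find sample-size schedules that prevent collapse. Recent work treats interacting learners (Wu et al., 2026) and diffusion models (Khelifa et al., 2026). Accumulating data instead of replacing it can prevent collapse (Gerstgrasser et al., 2024).

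These results specify a model family or an update rule. To our knowledge, Theorems 1 and 2 are the first collapse theorems for arbitrary nonparametric, biased and randomized learners under a symmetry assumption.

### 2.2 Symmetry, Matrix Products and Smoothing Transforms

That noise destroys the memory of a continuous symmetry is the principle of Mermin and Wagner (1966). The accumulation of inverse Fisher information goes back to Stam (1959). Schenker (2009) obtained exponential decay for random band matrices by combining a moment bound with a lower bound on fluctuations. Our proof of Theorem 2 follows that plan.

The closest mathematical result is by Bednarski, DeWitt and Quas (2025), building on Furstenberg (1963) and Gorodetski and Kleptsyn (2022). They bound all singular value gaps of products of independently perturbed matrices, up to a constant factor. Our average over rotations of two adjacent coordinates corresponds to their "miniflags". Here each step may depend on the preceding data through an arbitrary learner, and the leading constant is sharp. Lyapunov exponents of isotropic products, as in Example 1 and Corollary 7, are computed by the method of Newman (1986).

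With infinitely many instances, repeated mixup is a smoothing transform. Its Gaussian scale-mixture limits and power tails are known (Durrett and Liggett, 1983; Guivarc'h, 1990; Liu, 2000; Bassetti et al., 2011). Theorem 6 concerns a finite dataset on the much longer time scale at which it collapses. Similar time scales occur for semi-pushed fronts (Birzu et al., 2018; Tourniaire, 2021).

## 3 PROPERTIES OF REPEATEDLY SYNTHESIZED DATA

### 3.1 Synthetic Data Generated by an Equivariant Generator

A dataset is a tuple $D=(x_1,\dots,x_n)$ of points in $\mathbb R^d$. Its mean is $\bar x$ and its covariance is $\Sigma(D)=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$.

A *generator* $\mathcal G$ is any measurable, possibly randomized, rule that maps a dataset to a probability distribution on $\mathbb R^d$. Starting from a fixed dataset $D_0$, repeated synthesis is the process
$$\nu_t=\mathcal G_t(D_{t-1}),\qquad D_t\sim\nu_t^{\otimes n_t},\qquad t=1,2,\dots \tag{1}$$
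with fresh randomness at each step. The generator may change with $t$. We write $\Sigma_t=\Sigma(D_t)$.

**Definition 1 (Equivariance).** Let $H$ be a group of invertible affine maps. A generator is *$H$-equivariant* if $\mathcal G(gD)$ has the same law as the image $g\,\mathcal G(D)$, for all $g\in H$ and all $D$. We call it

- *translation-equivariant* if $H$ consists of the translations;
- *unit-equivariant* if $H$ consists of the maps $x\mapsto b+\operatorname{diag}(c)x$ with all $c_i>0$;
- *affine-equivariant* if $H$ consists of all invertible affine maps.

Ordinary preprocessing produces these symmetries. Standardize the columns, train any model whatsoever, and return its output to the original units: the resulting generator is unit-equivariant. Whitening followed by a uniformly random orthogonal map makes any learner affine-equivariant. On degenerate datasets, where these operations are undefined, one may simply resample. Standard mixup and Gaussian refitting are affine-equivariant without preprocessing.

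### 3.2 Inevitability of Collapse

Let $\mathrm{TV}\in[0,1]$ be the total variation distance, and let $P+b$ be the translate of $P$ by $b$.

**Theorem 1 (Inevitable Collapse).** *Let $d\ge3$ and $n_t=n\ge2$, and let $P$ be any distribution with a density.*

1. *If the generators are translation-equivariant, then $\mathrm{TV}(\nu_t,P)\to1$ almost surely.*
2. *If they are unit-equivariant, then $\inf_b\mathrm{TV}(\nu_t,P+b)\to1$ almost surely.*

*In each case, the expected number of generations at which the distance is below $1-\epsilon$ is bounded by a constant depending only on $P$, $n$ and $\epsilon$.*

Thus the model overlaps the truth appreciably only finitely often, and in the second case recentering does not repair it. The conclusion allows two kinds of failure: the model may drift away, or it may concentrate on a set of vanishing volume. Section 5 shows that the second possibility is real and that part 1 needs $d\geq3$. All proofs are in Appendix A.

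### 3.3 Rate of Collapse

The rate depends on how noisy the output is. For a family of distributions $(\mu_s)$, define the Fisher information at $s=0$ by
$$\mathcal I(\mu_s)=\limsup_{s\to0}\frac4{s^2}\int\big(\sqrt{d\mu_s}-\sqrt{d\mu_0}\big)^2 .$$
This is the usual Fisher information for smooth families.

**Definition 2 (Shape Information).** For orthonormal vectors $e,f$, let $E^{e,f}_s=\exp\big(\tfrac s2(ff^\top-ee^\top)\big)$. A distribution $\nu$ has *shape information at most $J$* if, for some invertible affine map $g$,
$$\mathcal I\big(E_s^{e,f}g^{-1}\nu\big)\le J\quad\text{for all orthonormal }e,f.$$

This property is affine invariant. Nondegenerate Gaussians satisfy it with $J=1$. Let $\lambda_1\ge\dots\ge\lambda_d$ denote eigenvalues, and put
$$A_T=\sum_{t=1}^T\big(1+\sqrt{n_tJ_t}\big)^{-2}.$$

**Theorem 2 (Sharp Rate of Collapse).** *Let $d\ge2$ and $n_t>d$, and let the generators be affine-equivariant. Suppose that almost surely $\nu_t$ has a density and has shape information at most a constant $J_t$. Then, for all $1\le j<d$, $T\ge1$ and $\eta\in(0,1]$,*
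$$\Pr\Big\{\frac{\lambda_{j+1}(\Sigma_T)}{\lambda_j(\Sigma_T)}\ge e^{-(1-\eta)A_T}\Big\}\le C_d\,e^{-\eta^2A_T/8}, \tag{2}$$
*where $C_d$ depends only on $d$. Moreover,*
$$\mathbb E\log\frac{\lambda_1(\Sigma_T)}{\lambda_d(\Sigma_T)}\ge(d-1)A_T. \tag{3}$$
*If $n_t=n$ and $J_t=J$, then almost surely*
$$\liminf_{T\to\infty}\frac1T\log\frac{\lambda_j(\Sigma_T)}{\lambda_{j+1}(\Sigma_T)}\ge\frac1{(1+\sqrt{nJ})^2}. \tag{4}$$

By (3), the expected log condition number is at least of order one after about $nJ/d$ generations. By (2), the first principal component comes to carry nearly all of the variance on the time scale $nJ$. These statements concern ratios, so variance inflation does not help.

If $J_t$ is bounded, collapse in probability occurs whenever $\sum_t1/n_t=\infty$. Linear growth of the sample size is therefore insufficient for every such generator.

Unit-equivariance alone also gives a rate.

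**Corollary 3 (Collapse or Explosion of a Column).** *Let the generators be unit-equivariant, and let $s_T$ be the standard deviation of one column of $D_T$. Suppose that dilating this column of $\nu_t$ by $e^s$ about some point gives a family with Fisher information at most $J_t$, almost surely. Then*
$$\mathbb E\sqrt{s_T}\le e^{-A_T/8}\sqrt{\mathbb E s_T}.$$

So if the variance stays bounded on average and $A_T\to\infty$, it tends to zero in probability.

## 4 REPEATED STRUCTURE-PRESERVING MIXUP

Mixup puts its mass on finitely many lines, so Theorem 2 does not apply and a direct analysis is needed. In this section $n_t=n$. Each new instance is $W_1x_I+W_2x_{I'}$, where $W_1=W$, $W_2=1-W$, and the weight $W$ and the uniform indices $I,I'$ are drawn independently. We assume
$$\mathbb E[W^2]=\mathbb E[W],\qquad \mathbb E[W^4]<\infty,\qquad\Pr\{W\in\{0,1\}\}<1. \tag{5}$$
The first condition is variance preservation, and the last excludes plain resampling. Put $m(p)=\mathbb E[|W_1|^p+|W_2|^p]$, so that $m(2)=1$.

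### 4.1 Square-Root Barrier

**Lemma 4 (Tail Index).** *Under (5), $m(3)>1$. If $m'(2)<0$, there is a unique $\kappa\in(2,3)$ with $m(\kappa)=1$, and $m<1$ on $(2,\kappa)$. The condition $m'(2)<0$ holds whenever $W\in[-\frac12,\frac32]$ almost surely.*

The last case includes the EpBeta weights on $[-0.3,1.3]$ used by Lee et al. (2025).

**Theorem 5 (Square-Root Barrier).** *Under (5) there is $c>0$, depending only on the law of $W$, with the following property. For every $n\ge2$ and every original dataset, the standard deviation $s_t$ of any column satisfies*
$$\mathbb E s_t\le2e^{-ct/\sqrt n}s_0\quad\text{for all }t.$$

Resampling a bounded dataset, or refitting a Gaussian, keeps the variance for order $n$ generations. For large $n$, every weight distribution in (5) does worse.

### 4.2 Exact Collapse Law

Suppose that $W$ has a density and $m'(2)<0$. Let $a=\kappa/2\in(1,\frac32)$, and let $G\sim N(0,I_d)$.

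Let $M\ge0$ be the mean-one solution of $M\overset d=W_1^2M_1+W_2^2M_2$, where $M_1,M_2$ are independent copies of $M$. It satisfies $\Pr\{M>x\}\sim Cx^{-a}$; see Appendix A.2. Let $\pi_\Sigma$ be the law of $\sqrt M\,\Sigma^{1/2}G$, with $M$ independent of $G$.

**Definition 3 (Stable Covariance Process).** Let $(S_s)_{s\ge0}$ be the compensated pure-jump process on positive semidefinite matrices with jumps
$$S\longmapsto S+x\,S^{1/2}GG^\top S^{1/2}\qquad\text{at rate }\ \frac{x^{-1-a}\,dx}{\Gamma(-a)},\quad x>0,$$
where each jump uses a fresh copy of $G$. It is constructed in Appendix A.2.

**Theorem 6 (Exact Collapse Law).** *Assume (5), that $W$ has a density, and that $m'(2)<0$. Let the original datasets have bounded third absolute moments and covariances converging to $\Sigma_*\succ0$ as $n\to\infty$. There is $c_W>0$, depending only on the law of $W$, such that with $N=c_Wn^{a-1}$,*
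$$(\Sigma_{\lfloor sN\rfloor})_{s\ge0}\longrightarrow(S_s)_{s\ge0},\qquad S_0=\Sigma_*,$$
*in finite-dimensional distributions. Jointly, for $s>0$, the centered empirical distribution of $D_{\lfloor sN\rfloor}$ converges in law to $\pi_{S_s}$.*

The limit retains nothing of the original shape except its covariance, and $\pi_{S_s}$ has infinite third absolute moment.

**Corollary 7 (Collapse Exponents).** *Let $\beta_0=0$ and $\beta_j=\mathbb E(\chi_j^2)^a$. Almost surely,*
$$\frac1s\log\lambda_j(S_s)\longrightarrow-\Gamma(a)(\beta_j-\beta_{j-1})\qquad(s\to\infty).$$
*These limits are negative and strictly decreasing in $j$. Every correlation coefficient of $S_s$ tends to one in absolute value.*

One round of mixup preserves every population correlation (Lee et al., 2025). Repeated rounds drive all correlations to $\pm1$.

## 5 EXAMPLES

### 5.1 Sharpness and Scope

**Example 1 (Gaussian Refitting).** Let $\mathcal G(D)=N(\bar x,c\,\Sigma(D))$ for any $c>0$, and let $\Sigma_0\succ0$. By Bartlett's decomposition, each generation multiplies a given $j\times j$ principal minor by an independent copy of $\prod_{i\le j}(c\chi^2_{n-i}/n)$. The sum of these minors lies between $\lambda_1\cdots\lambda_j$ and $\binom dj\lambda_1\cdots\lambda_j$. Hence the left side of (4) equals
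$$\mathbb E\log\chi^2_{n-j}-\mathbb E\log\chi^2_{n-j-1}=n^{-1}+O(n^{-2}).$$
Since $J=1$, the leading constant in Theorem 2 is optimal for every $j$.

**Example 2 (Any Model with Added Noise).** Let $\nu$ be the law of $U+\xi$, where $\xi\sim N(0,C)$ is nondegenerate and independent of $U$, and $\operatorname{Cov}(U)\preceq\sigma^{-2}C$. Then $\nu$ has shape information at most $1+1/(2\sigma^2)$.

Indeed, choose coordinates with $C=I$ and $\mathbb EU=0$. Given $U=u$, the family $E_s^{e,f}N(u,I)$ has information $1+(\langle u,e\rangle^2+\langle u,f\rangle^2)/4$ at every $s$. Convexity of the squared Hellinger distance allows us to average over $u$.

### 5.2 Necessity of the Assumptions

**Example 3 (Symmetry and Dimension).** A generator that always outputs $P$ never collapses, so some symmetry assumption is needed. For $\mathcal G(D)=N(\bar x,I)$, the mean performs a Gaussian random walk. This walk is recurrent for $d\le2$, so part 1 of Theorem 1 fails there.

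**Example 4 (Singular Output).** If $D$ lies on a unique ellipsoid, output the affine image of the uniform distribution on the sphere that this ellipsoid carries. Otherwise resample. This generator is affine-equivariant. When $n\ge d(d+3)/2$, the next sample determines the same ellipsoid almost surely, so $\nu_t$ never changes again. Theorem 2 therefore needs a noise assumption, and total variation in Theorem 1 cannot be replaced by a weak metric.

**Example 5 (Dependent Instances).** Split the data at random into triples, and reflect each instance through the centroid of its triple. This is mixup with weights $(-\frac13,\frac23,\frac23)$, and a form of orthogonal matrix masking (Ting et al., 2008). It preserves the sample mean and covariance exactly in every generation. Its instances are not drawn independently, so it lies outside (1).

## 6 CONCLUSION

When each generation is an independent sample that replaces its predecessor, no improvement of a unit-equivariant learner prevents collapse at a fixed sample size. Under affine equivariance, the sample size and one Fisher information give a sharp lower bound on the rate. Variance-preserving mixup collapses polynomially sooner than resampling. This is compatible with good performance over the 25 rounds reported by Lee et al. (2025).

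A lasting remedy must change the process, for example by retaining real data, growing the sample, fixing external coordinates, or coupling the synthetic instances.

Our results concern continuous variables, and they do not cover learners that carry parameters from one generation to the next. The constant in Theorem 1 is exponential in $n$, so practical time scales come from the other results. For mixup weights with $m'(2)\ge0$ or without a density, we prove only the bound of Theorem 5.

## A PROOFS

We write $\nu^n$ for $\nu^{\otimes n}$. By equivariance, the process started from $gD$ at any time has the law of the image under $g$ of the process started from $D$.

### A.1 Proofs for Sec. 3

**Proof of Theorem 1.** Let $\operatorname{ov}(\nu,P)=1-\mathrm{TV}(\nu,P)$ be the mass of $\nu\wedge P$, and let $\gamma=N(0,I)$. Since $P$ has a density, $P\le\ell\gamma+\rho$ for some $\ell\ge1$ and some measure $\rho$ of mass at most $\epsilon/2$. Thus $\operatorname{ov}(\nu,P+b)>\epsilon$ implies $\operatorname{ov}(\nu,\gamma+b)>\epsilon/(2\ell)$. It suffices to treat $P=\gamma$.

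Let $H$ be the relevant group. In part 1, let $\theta(g)$ be the translation vector of $g$, and let $\theta(D)=\bar x$. In part 2, let $\theta(g)$ be the vector of log scale factors, and let $\theta(D)$ be the vector of log column standard deviations. In both cases
$$\theta(gD)=\theta(g)+\theta(D).$$
If $\theta(D)$ is undefined because a column is constant, we set $e^{i\omega\cdot\theta(D)}=0$.

Call $\nu$ *regular* if $\operatorname{ov}(\nu,g\gamma)>\epsilon$ for some $g\in H$. Call it *good* if this holds with $\theta(g)=0$. Regularity is $H$-invariant. We must bound the expected number of good generations.

*Step 1: one regular generation.* Let $0<|\omega|\le1$. Let $w$ be a complex function of datasets with
$$|w|\le1,\qquad w(gD)=e^{i\omega\cdot\theta(g)}w(D)\quad(g\in H). \tag{6}$$
We claim that there is $c=c(n,d,\epsilon)>0$ such that every regular $\nu$ satisfies
$$\Big|\int w\,d\nu^n\Big|\le1-c|\omega|^2. \tag{7}$$

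Replacing $\nu$ by $g^{-1}\nu$ and multiplying $w$ by a constant of modulus one, we may assume that $\operatorname{ov}(\nu,\gamma)>\epsilon$ and that the integral is nonnegative. Let $h_s$ be the translation, or the linear diagonal map, with $\theta(h_s)=s\omega/|\omega|$. Choose $s_0\in(0,1]$, independent of $\omega$, such that $\mathrm{TV}((h_s\gamma)^n,\gamma^n)\le\epsilon^n/4$ for $|s|\le s_0$. Put
$$r=\lceil4\epsilon^{-n}\rceil,\qquad\delta=\frac{s_0}{2r},\qquad B=\{w\ne0,\ |\arg w|<\delta|\omega|\}.$$

By (6), the sets $h_{2l\delta}B$ for $0\le l<r$ are disjoint. Each has $\gamma^n$-measure at least $\gamma^n(B)-\epsilon^n/4$. Hence $\gamma^n(B)\le1/r+\epsilon^n/4\le\epsilon^n/2$.

The measure $(\nu\wedge\gamma)^n$ has mass above $\epsilon^n$ and is dominated by both $\nu^n$ and $\gamma^n$. Therefore $\nu^n(B^c)\ge\epsilon^n/2$. On $B^c$ we have $\operatorname{Re}w\le\cos(\delta|\omega|)$, which proves (7).

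*Step 2: iteration.* For the process started at time $t$, let $T_0=t$, and let $T_1<T_2<\cdots$ be the later regular generations. Define
$$w_{t,k}(D)=\mathbb E\big[e^{i\omega\cdot\theta(D_{T_k})};\,T_k<\infty\ \big|\ D_t=D\big].$$
These functions satisfy (6), by equivariance and the invariance of regularity. Whether generation $u$ is regular is decided before $D_u$ is drawn. So the Markov property gives
$$w_{t,k}(D)=\mathbb E\Big[\int w_{T_1,k-1}\,d\nu_{T_1}^n;\ T_1<\infty\ \Big|\ D_t=D\Big].$$
By (7) and induction, $\sup_{t,D}|w_{t,k}(D)|\le e^{-ck|\omega|^2}$.

*Step 3: transience.* Start at time zero. Choose $R$ with $\gamma^n\{|\theta|>R\}\le\epsilon^n/2$. Take a function $f\ge0$ that is at least one on the ball of radius $R$ and whose Fourier transform is bounded and supported in the unit ball. A rescaled product of Fejér kernels has these properties. Fourier inversion gives
$$\Pr\{T_k<\infty,\ |\theta(D_{T_k})|\le R\}\le C\int_{|\omega|\le1}e^{-ck|\omega|^2}d\omega\le C'k^{-d/2}.$$

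If $\nu_{T_k}$ is good, the overlap argument of Step 1 shows that $|\theta(D_{T_k})|\le R$ with conditional probability at least $\epsilon^n/2$. Every good generation is regular. So the expected number of good generations is at most $2\epsilon^{-n}C'\sum_kk^{-d/2}$, which is finite for $d\ge3$. Letting $\epsilon\to0$ along a sequence finishes the proof. ∎

**Lemma A.1 (Accumulated Fluctuation).** *Let the generators be $H$-equivariant, and let $\chi:H\to(0,\infty)$ be a homomorphism. Let $\phi\ge0$ satisfy $\phi(gD)=\chi(g)\phi(D)$ for $g\in H$. Suppose that almost surely, for each $t$, there are maps $h_s\in H$, depending on $\nu_t$, with $h_0=\mathrm{id}$, $\chi(h_s)=e^s$ and $\mathcal I(h_s\nu_t)\le J_t$. Then, for $0<q<1$,*
$$\mathbb E\,\phi(D_T)^q\le e^{-q(1-q)A_T/2}\,\big(\mathbb E\,\phi(D_T)\big)^q .$$

**Proof.** Fix $\nu$ and $(h_s)$ as in the hypothesis, with information at most $J$. Let $w\ge0$ satisfy $w(gD)=\chi(g)w(D)$. We first show that
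$$\int w^qd\nu^n\le\exp\Big(-\frac{q(1-q)}{2(1+\sqrt{nJ})^2}\Big)\Big(\int w\,d\nu^n\Big)^q. \tag{8}$$
We may assume $\int w\,d\nu^n=1$, since the values $0$ and $\infty$ are trivial.

Let $\psi(x)=(x-1)/\max(x,1)$. This function is bounded and satisfies $x\psi'(x)=1-|\psi(x)|$. Put $v^2=\int\psi(w)^2d\nu^n$ and $P_s=(h_s\nu)^n$. Then
$$\frac d{ds}\Big|_{0}\int\psi(w)\,dP_s=\frac d{ds}\Big|_0\int\psi(e^sw)\,dP_0=1-\int|\psi(w)|\,dP_0\ge1-v.$$
On the other hand, the Cauchy–Schwarz inequality gives
$$\Big|\int\psi(w)\,d(P_s-P_0)\Big|\le\big\|\sqrt{dP_s}-\sqrt{dP_0}\big\|_2\,\big(\|\psi(w)\|_{L^2(P_s)}+\|\psi(w)\|_{L^2(P_0)}\big).$$
The last factor tends to $2v$. Squared Hellinger distance is subadditive over products, so $\mathcal I(P_s)\le nJ$. It follows that $1-v\le\sqrt{nJ}\,v$, that is, $v\ge(1+\sqrt{nJ})^{-1}$.

By Taylor's theorem, for $x\ge0$,
$$x^q\le1+q(x-1)-\tfrac12q(1-q)\psi(x)^2.$$
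Integrating this at $x=w$ proves (8).

Now let $w_t(D)=\mathbb E[\phi(D_T)\mid D_t=D]$. By equivariance, $w_t(gD)=\chi(g)w_t(D)$. Apply (8) conditionally on $\nu_t$, and then Jensen's inequality over the randomness of the generator:
$$\mathbb E\big[w_t(D_t)^q\mid D_{t-1}\big]\le\exp\Big(-\frac{q(1-q)}{2(1+\sqrt{n_tJ_t})^2}\Big)w_{t-1}(D_{t-1})^q.$$
Iterating from $t=T$ down to $t=1$ proves the lemma. ∎

**Proof of Theorem 2.** Let $H$ be the group of affine maps whose linear part is lower triangular with positive diagonal. Write the Cholesky factorization $\Sigma(D)=LL^\top$, and set
$$\phi_j(D)=L_{j+1,j+1}/L_{jj},\qquad\chi(g)=g_{j+1,j+1}/g_{jj}.$$
Put $\phi_j=0$ if $\Sigma(D)$ is singular; almost surely this does not occur for $t\ge1$. Then $\phi_j(gD)=\chi(g)\phi_j(D)$ for $g\in H$.

Every invertible affine map is an element of $H$ composed on the right with an orthogonal map. Definition 2 ranges over all orthonormal pairs, so its map $g$ can be taken in $H$. The maps $h_s=gE_s^{e_j,e_{j+1}}g^{-1}$ then satisfy the hypothesis of Lemma A.1.

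Let $O$ be an independent Haar orthogonal matrix. For each value of $O$, apply the lemma to the process started from $OD_0$, which has the law of $(OD_t)$. Averaging over $O$ and using Jensen's inequality gives
$$\mathbb E\,\phi_j(OD_T)^q\le e^{-q(1-q)A_T/2}\big(\mathbb E\,\phi_j(OD_T)\big)^q. \tag{9}$$

The last expectation equals one. To see this, let $C$ be the $2\times2$ residual covariance of coordinates $j,j+1$ after regression on the earlier coordinates. Then $\phi_j=\sqrt{\det C}/C_{11}$. Haar measure is invariant under rotations of these two coordinates, and the average of $\sqrt{\det C}/(u^\top Cu)$ over the unit circle is one.

It remains to compare $\phi_j$ with the eigenvalues. Let $\Delta_i$ be the leading $i\times i$ minor of $O\Sigma_TO^\top$, with $\Delta_0=1$. Then $\phi_j^2=\Delta_{j-1}\Delta_{j+1}/\Delta_j^2$. Given $D_T$, Haar invariance lets us assume that $\Sigma_T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The Cauchy–Binet formula gives
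$$(\det O_{[i]})^2\,\lambda_1\cdots\lambda_i\le\Delta_i\le\lambda_1\cdots\lambda_i,$$
where $O_{[i]}$ is the leading $i\times i$ block of $O$. Hence
$$\phi_j\ge\zeta\sqrt{\lambda_{j+1}/\lambda_j},\qquad\zeta=|\det O_{[j-1]}\det O_{[j+1]}|\in(0,1]\ \text{ almost surely}.$$
Since $\mathbb E\zeta^q\ge\mathbb E\zeta>0$, inequality (9) yields
$$\mathbb E(\lambda_{j+1}/\lambda_j)^{q/2}\le C_d\,e^{-q(1-q)A_T/2}.$$
Markov's inequality with $q=\eta/2$ gives (2). The Borel–Cantelli lemma then gives (4).

Finally, (9) and Jensen's inequality give $\mathbb E\log\phi_j(OD_T)\le-(1-q)A_T/2$. Let $q\to0$ and sum over $j$. Since $\prod_j\phi_j=L_{dd}/L_{11}\ge\sqrt{\lambda_d/\lambda_1}$, this proves (3). ∎

**Proof of Corollary 3.** Apply Lemma A.1 with $q=\frac12$. Take $\phi$ to be the standard deviation of the column and $\chi$ to be its scale factor. ∎

### A.2 Proofs for Sec. 4

Let $y=(y_1,\dots,y_n)$ be the centered dataset, and let $Y_1,Y_2$ be independent draws from its empirical distribution. The next centered dataset is $y_i'=\xi_i-\bar\xi$, where the $\xi_i$ are independent copies of $W_1Y_1+W_2Y_2$. In particular,
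$$\mathbb E[\Sigma_{t+1}\mid D_t]=(1-1/n)\Sigma_t. \tag{10}$$

**Proof of Lemma 4.** By (5), $\mathbb E[W_1W_2]=0$ and $W_1W_2$ is not identically zero. So one of the weights is negative with positive probability. Therefore
$$m(3)>\mathbb E[W_1^3+W_2^3]=1-3\,\mathbb E[W_1W_2]=1.$$
The assertions about $\kappa$ follow from strict convexity of $m$.

The fourth derivative of $(1-w)^2\log(1-w)$ is negative for $w<1$. So this function is at most its Taylor polynomial $-w+\frac32w^2-\frac13w^3$. For $0<|w|\le\frac12$ we get
$$w^2\log|w|+(1-w)^2\log|1-w|+w(1-w)\le w^2\big(\log|w|+\tfrac12+\tfrac{|w|}3\big)<0,$$
because $\log2>\frac23$. The left side is symmetric under $w\mapsto1-w$, so it is negative on $[-\frac12,\frac32]\setminus\{0,1\}$. Its expectation at $w=W$ is $m'(2)$. ∎

**Proof of Theorem 5.** Consider one nonconstant centered column, scaled so that $\|y\|_2=1$. Put
$$R=\|y\|_3^3\in[n^{-1/2},1],\qquad V=\|y'\|_2^2,\qquad R'=\|y'\|_3^3\le V^{3/2}.$$

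Independent centered variables satisfy $\mathbb E|X+X'|^3\ge\mathbb E|X|^3+\mathbb E|X'|^3$ (Cox and Kemperman, 1983). Indeed, $b\mapsto\mathbb E|X+b|^3-|b|^3$ has second derivative $6(\mathbb E|X+b|-|b|)\ge0$, and Jensen's inequality applies. Also $\mathbb E[y_1'\mid\xi_1]=(1-1/n)\xi_1$. By Lemma 4, there are $\eta\in(0,\frac14]$ and $n_0$ such that
$$\mathbb ER'\ge(1-1/n)^3m(3)R\ge(1+4\eta)R\qquad(n\ge n_0).$$

Next, $V-1=\sum_i(\xi_i^2-1/n)-n\bar\xi^2$ and $\mathbb E\xi_1^4\le C\|y\|_4^4/n\le CR/n$. Hence $\mathbb E(V-1)^2\le C_0R$.

Choose $K\ge2$ with $4C_0K^{-1/2}\le\eta$, and let $C_1=K^{3/2}/(\sqrt{1+\eta}-1)^2$. With $0/0=0$, we have
$$R'/V\ge(1-\eta)R'-C_1(\sqrt V-1)^2-4K^{-1/2}(V-1)^2.$$
For $V\le1+\eta$ this is immediate. For $1+\eta<V\le K$, and for $V>K$, the right side is nonpositive because $R'\le V^{3/2}$. Taking expectations gives
$$\mathbb E[R'/V]\ge(1+\eta)R-C_1\mathbb E(\sqrt V-1)^2.$$
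Since $\mathbb EV\le1$, we also have $\mathbb E\sqrt V\le1-\frac12\mathbb E(\sqrt V-1)^2$.

Let $\epsilon=1/(2C_1)$ and define
$$\Phi(y)=\|y\|_2-\epsilon\|y\|_3^3/\|y\|_2^2,\qquad\Phi(0)=0.$$
This function is homogeneous of degree one and lies between $\frac12\|y\|_2$ and $\|y\|_2$. The last two bounds give
$$\mathbb E\Phi(y')\le1-\epsilon(1+\eta)R=\Phi(y)-\epsilon\eta R\le(1-\epsilon\eta n^{-1/2})\Phi(y).$$
Iteration proves the theorem for $n\ge n_0$. For $n<n_0$, use $\mathbb Es_t\le(1-1/n)^{t/2}s_0$, which follows from (10), and decrease $c$. ∎

The proof of Theorem 6 uses one known result.

**Fact** (Durrett and Liggett, 1983; Guivarc'h, 1990; Liu, 2000). *Let $(\alpha_i)$ be a random family of positive numbers whose intensity measure is finite and has a density. Suppose that $\mathbb E(\sum\alpha_i)^2<\infty$ and $\mathbb E\sum\alpha_i=\mathbb E\sum\alpha_i^a=1$ for some $a\in(1,2)$. Then $Z\overset d=\sum_i\alpha_iZ_i$, with independent copies $Z_i$, has a unique nonnegative solution of mean one. Moreover, $x^a\Pr\{Z>x\}$ has a finite positive limit.*

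Applied to $(W_1^2,W_2^2)$, the Fact gives $M$. We also apply it to a Poisson process with intensity $\mathrm{Law}(W_1^2)+\mathrm{Law}(W_2^2)$, and call that solution $Z$. By the Poisson exponential formula, $\varphi(u)=\mathbb Ee^{-uZ}$ satisfies
$$-\log\varphi(u)=\sum_{j=1}^2\mathbb E\big[1-\varphi(W_j^2u)\big]. \tag{11}$$

**Proof of Theorem 6.** For positive semidefinite $\Theta,\Sigma$, write $\langle\Theta,\Sigma\rangle=\operatorname{tr}(\Theta\Sigma)$ and
$$\Psi(\Theta,\Sigma)=e^{-\langle\Theta,\Sigma\rangle}\,\mathbb E|\Theta^{1/2}\Sigma^{1/2}G|^\kappa .$$
This function is continuous, and it is bounded because the expectation is at most $C\langle\Theta,\Sigma\rangle^a$. It is symmetric because a matrix and its transpose have the same singular values.

*Step 1: the limit process.* Let $\Pi$ be the image of $\Gamma(-a)^{-1}x^{-1-a}dx\otimes\mathrm{Law}(G)$ under $z=\sqrt xG$. Let $\tilde{\mathcal N}$ be a compensated Poisson measure with intensity $ds\,\Pi(dz)$. The matrix $\Lambda(z)=(I+zz^\top)^{1/2}-I$ is square integrable under $\Pi$. Solve the linear equation
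$$dB_s=B_{s-}\Big(\int\Lambda(z)\,\tilde{\mathcal N}(ds,dz)-\tfrac12\int\Lambda(z)^2\,\Pi(dz)\,ds\Big),\qquad B_0=S_0^{1/2},$$
and put $S=BB^\top$. Since $2\Lambda+\Lambda^2=zz^\top$, Itô's formula gives
$$dS_s=\int B_{s-}zz^\top B_{s-}^\top\,\tilde{\mathcal N}(ds,dz). \tag{12}$$
By rotation invariance of $\Pi$, the process $S$ is Markov. It depends continuously on $S_0$, and its trace is a nonnegative supermartingale.

We have $\int_0^\infty(e^{-ux}-1+ux)x^{-1-a}dx=\Gamma(-a)u^a$. So Itô's formula also gives
$$\mathbb Ee^{-\langle\Theta,S_s\rangle}=e^{-\langle\Theta,S_0\rangle}+\int_0^s\mathbb E\Psi(\Theta,S_u)\,du. \tag{13}$$
Let $(\Theta_u)$ be an independent copy of the process, started at $\Theta$. By (13) and the symmetry of $\Psi$, both partial derivatives of $(u,v)\mapsto\mathbb Ee^{-\langle\Theta_u,S_v\rangle}$ equal the continuous function $\mathbb E\Psi(\Theta_u,S_v)$. Hence
$$\mathbb Ee^{-\langle\Theta,S_s\rangle}=\mathbb Ee^{-\langle\Theta_s,S_0\rangle}. \tag{14}$$

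*Step 2: the shape of the data.* Let $y^t$ be the centered dataset at time $t$, with empirical distribution $\mu_t$. Let $\tau$ be the first time that $\operatorname{tr}\Sigma_t>K$. By (10), $\Pr\{\tau<\infty\}\le C/K$.

Fix $p\in(2,\kappa)$, and let $\mathcal M_t=\int|y|^pd\mu_t$. We use
$$|u+v|^p\le|u|^p+|v|^p+C(|u|^{p-1}|v|+|u||v|^{p-1}).$$
Since $p-1<2$, this gives $\mathbb E[|\xi_1|^p\mid y^t]\le m(p)\mathcal M_t+C_K$ on $\{\tau>t\}$. By the Marcinkiewicz–Zygmund inequality, centering multiplies this bound by at most $(1+Cn^{-1/2})^p$. As $m(p)<1$, for large $n$ we obtain
$$\sup_t\mathbb E[\mathcal M_t;\tau>t]\le C_K. \tag{15}$$

Using hats for characteristic functions, put
$$e_{n,t}(\omega)=\mathbb E\big[|\hat\mu_t(\omega)-\hat\pi_{\Sigma_t}(\omega)|;\ \tau>t\big].$$
The two distributions have the same mean and covariance, and $\mathbb EM^{p/2}<\infty$. So (15) gives $e_{n,t}(\omega)\le C_K|\omega|^p$. The following three facts hold uniformly in $t$ on $\{\tau>t\}$:

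- $\hat\mu_{t+1}(\omega)$ differs from $\mathbb E_W[\hat\mu_t(W_1\omega)\hat\mu_t(W_2\omega)]$ by $O(n^{-1/2})$ in $L^1$.
- $\hat\pi_\Sigma(\omega)=\mathbb E_W[\hat\pi_\Sigma(W_1\omega)\hat\pi_\Sigma(W_2\omega)]$, and $\hat\pi_\Sigma(\omega)$ is Lipschitz in $\Sigma$.
- $\Sigma_{t+1}-\Sigma_t\to0$ in $L^1$, by (15) and the von Bahr–Esseen inequality with exponent $p/2$.

Therefore $e_{n,t+1}(\omega)\le\sum_j\mathbb E\,e_{n,t}(W_j\omega)+o(1)$ as $n\to\infty$, uniformly in $t$.

Let $\bar e=\limsup_{n,t\to\infty}e_{n,t}$. The reverse Fatou lemma gives $\bar e(\omega)\le\sum_j\mathbb E\,\bar e(W_j\omega)$. The finite number $\sup_{\omega\ne0}\bar e(\omega)/|\omega|^p$ is thus at most $m(p)$ times itself, so $\bar e=0$. Bounded second moments give tightness. Letting $K\to\infty$, we conclude that the Prokhorov distance satisfies
$$\operatorname{dist}(\mu_t,\pi_{\Sigma_t})\to0\quad\text{in probability as }n,t\to\infty. \tag{16}$$

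*Step 3: one generation.* Let $Z_i$ be independent copies of $Z$, and put $\Sigma^Z=n^{-1}\sum_iZ_iy_iy_i^\top$. Our test function is
$$F(y,\Theta)=\mathbb E_Ze^{-\langle\Theta,\Sigma^Z\rangle}=\prod_i\varphi(y_i^\top\Theta y_i/n).$$

Let $k(u)=\varphi(u)-1+u$. The tail of $Z$ gives $k(u)\sim c_1u^a$ as $u\to0$, with $c_1>0$. It also gives $0\le k'(u)\le\mathbb E\min(Z,uZ^2)\le Cu^{a-1}$.

Put $f_n(z)=n^ak(|z|^2/n)$. Then $f_n(z)\to c_1|z|^\kappa$ locally uniformly, and $|\nabla f_n(z)|\le C|z|^{\kappa-1}$. Consequently $\Delta_n(z,z')=f_n(z+z')-f_n(z)-f_n(z')$ satisfies
$$|\Delta_n(z,z')|\le C\big(|z|^{\kappa-1}|z'|+|z||z'|^{\kappa-1}\big). \tag{17}$$

Suppose that $\operatorname{tr}\Sigma(y)\le K$ and $\operatorname{tr}\Theta\le K$. Let $U_j=W_j\Theta^{1/2}Y_j$, and set
$$Q=n\sum_j\mathbb E\big[1-\varphi(|U_j|^2/n)\big],\qquad Q'=n\,\mathbb E\big[1-\varphi(|U_1+U_2|^2/n)\big].$$
By (11), $F(y,\Theta)=e^{-Q}$. By independence, $\mathbb EF(\xi,\Theta)=(1-Q'/n)^n=e^{-Q'}+O(1/n)$. Since $\mathbb E\langle U_1,U_2\rangle=0$,
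$$Q-Q'=n^{1-a}\,\mathbb E\Delta_n(U_1,U_2).$$
The last expectation is bounded by $C_K$, by (17) and $\kappa-1<2$.

Centering $\xi$ changes the exponent $\langle\Theta,\Sigma^Z\rangle$ by $-2\bar\xi^\top\Theta\,n^{-1}\sum_iZ_i\xi_i+\bar Z\,\bar\xi^\top\Theta\bar\xi$. By the Cauchy–Schwarz inequality, this has $L^1$ norm at most $3\langle\Theta,\Sigma(y)\rangle n^{-1/2}$. That is $o(n^{1-a})$, because $a<3/2$. Thus, uniformly over such $y$ and $\Theta$,
$$n^{a-1}\big(\mathbb EF(y',\Theta)-F(y,\Theta)\big)=F(y,\Theta)\,\mathbb E\Delta_n(U_1,U_2)+o(1). \tag{18}$$

Now take any sequence of such datasets whose covariances converge to some $\Sigma$ and whose empirical distributions converge to $\pi_\Sigma$. Let the test matrices converge to $\Theta$. Then $|Y_1|^2$ is uniformly integrable, so the weighted law of large numbers gives $\Sigma^Z\to\Sigma$ in probability.

By (17) and $\kappa<3$, the variables $\Delta_n(U_1,U_2)$ are uniformly integrable. In the limit, $U_1$ and $U_2$ are independent Gaussians given $(W,M_1,M_2)$. Hence
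$$\mathbb E\Delta_n(U_1,U_2)\to c_1c_2\,\mathbb E|\Theta^{1/2}\Sigma^{1/2}G|^\kappa,$$
where
$$c_2=\mathbb E\big[(W_1^2M_1+W_2^2M_2)^a-(W_1^2M_1)^a-(W_2^2M_2)^a\big]\in(0,\infty).$$

Set $N=n^{a-1}/(c_1c_2)$. Along the sequence, (18) shows that $N(\mathbb EF(y',\Theta)-F(y,\Theta))\to\Psi(\Theta,\Sigma)$. By (13), we also have
$$N\big(\mathbb EF(y,\Theta_{1/N})-F(y,\Theta)\big)=N\int_0^{1/N}\mathbb E\Psi(\Sigma^Z,\Theta_u)\,du\to\Psi(\Theta,\Sigma).$$
Define
$$r_n(y,\Theta)=N\big(\mathbb EF(y',\Theta)-\mathbb EF(y,\Theta_{1/N})\big).$$
When both traces are at most $K$, we have $|r_n|\le C_K$. By compactness, $r_n\to0$ uniformly on this set as $n\to\infty$ and the distance between the empirical distribution of $y$ and $\pi_{\Sigma(y)}$ tends to zero.

*Step 4: summation.* Let $T=\lfloor sN\rfloor$ with $s>0$. Let $\tau'$ be the first time that $\operatorname{tr}\Theta_u>K$, so that $\Pr\{\tau'<\infty\}\le C/K$. Put
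$$b_t=\mathbb E\big[F(y^t,\Theta_{(T-t)/N});\ \tau>t,\ \tau'>(T-t)/N\big].$$
With $u=(T-t-1)/N$, the Markov property and $0\le F\le1$ give
$$|b_{t+1}-b_t|\le\frac1N\mathbb E\big[|r_n(y^t,\Theta_u)|;\tau>t,\tau'>u\big]+\Pr\{\tau=t+1\}+\Pr\{u<\tau'\le u+\tfrac1N\}.$$
Sum over $t<T$. The first terms contribute $o(1)$, by (16) and Step 3. The others contribute at most $C/K$. Letting $n\to\infty$ and then $K\to\infty$ yields
$$\mathbb EF(y^T,\Theta)-\mathbb EF(y^0,\Theta_{T/N})\to0.$$

By (15), the $p$th moments at times $0$ and $T$ are tight. So $\Sigma^Z-\Sigma(y)\to0$ in probability at both times. With (14), this gives
$$\mathbb Ee^{-\langle\Theta,\Sigma_T\rangle}\to\mathbb Ee^{-\langle\Theta_s,\Sigma_*\rangle}=\mathbb Ee^{-\langle\Theta,S_s\rangle}.$$
Convergence of Laplace transforms proves convergence in law at time $s$.

This argument applies to every sequence of initial datasets with bounded $p$th moments and convergent covariances. These moments are tight at all later times by (15). The Markov property therefore gives convergence of all finite-dimensional distributions. The last assertion of the theorem follows from (16). ∎

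**Proof of Corollary 7.** The matrix $B_s$ is invertible, because $B_0$ and all the jump factors $I+\Lambda(z)$ are. Let $X_s$ be a $j\times j$ principal minor of $S_s$. Let $P_s$ be the orthogonal projection onto the span of the corresponding rows of $B_s$.

Determinants are affine along rank-one directions. So (12) and Itô's formula give
$$dX_s=X_{s-}\int|P_{s-}z|^2\,\tilde{\mathcal N}(ds,dz).$$
For every projection $P$ of rank $j$, the image of $\Pi$ under $z\mapsto|Pz|^2$ is $\beta_j\Gamma(-a)^{-1}x^{-1-a}dx$. Hence $\log X_s$ is a Lévy process, with mean increment per unit time
$$\frac{\beta_j}{\Gamma(-a)}\int_0^\infty\big(\log(1+x)-x\big)x^{-1-a}dx=-\Gamma(a)\beta_j.$$
Here we used $x-\log(1+x)=\int_0^\infty(e^{-ux}-1+ux)e^{-u}u^{-1}du$.

By the strong law, $s^{-1}\log X_s\to-\Gamma(a)\beta_j$. As in Example 1, the product $\lambda_1\cdots\lambda_j$ has the same rate, which gives the stated limits. The sequence $(\beta_j)$ is increasing and strictly convex because $x\mapsto x^a$ is.

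Finally, one minus a squared correlation is a $2\times2$ minor divided by two diagonal entries. It therefore decays at the rate $\Gamma(a)(\beta_2-2\beta_1)>0$. ∎
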